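# False Discovery Rate Control for Structured Multiple Testing Without a Null: One-Sided Swaps and Inverse Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

The PLIS procedure of Zhao and Sun controls the false discovery rate (FDR) for any latent structure and any working model. It needs either the null distribution or one null sample per hypothesis. We extend their theorem to arbitrary proposal rules and to any number of null samples, including none when the alternatives are one-sided. For testing with no null information, we find the optimal asymptotic discovery rate for every stationary ergodic latent field with a common, likelihood-ratio-ordered alternative. One procedure with finite-sample FDR control attains this rate for all such fields. The rate is governed by the largest independent component that can be removed from the latent field. We compute this component for ferromagnetic Ising models and two-state Markov chains, and obtain exact thresholds for discovery. We also exhibit fields for which calibration by pairwise comparisons is powerless, while the new procedure approaches the known-null two-group oracle.

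## 1 Introduction

When hypotheses are indexed by time or space, the arrangement of the observations carries information about which of them are signals. This information is normally used to rank hypotheses, while the cutoff comes from a null distribution supplied from outside. We show that the arrangement can also supply the cutoff, and we determine exactly how much power is lost in doing so.

### 1.1 Known, sampled and unknown nulls

Sun and Cai (2009) showed that the local index of significance (LIS) is the optimal statistic in a hidden Markov model (HMM). Zhao and Sun (2023) made such statistics safe under misspecification. Their Theorem 1 gives finite-sample FDR control for PLIS when the null law $F_0$ is known. Their Theorem 2 replaces $F_0$ by at least as many labeled null observations as there are hypotheses. Other conformal methods also require null samples (Bates et al., 2023; Marandon et al., 2024; Sun, Sun and Zhao, 2026), or a contaminated reference sample (Bashari et al., 2025).

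Methods that use no such sample have other requirements.

- Empirical null methods restrict $F_0$ to a parametric family (Efron, 2004; Roquain and Verzelen, 2022).
- Tian, Zhao and Sun (2025) use repeated measurements with symmetric errors, and Xiang et al. (2026) use a symmetric null.
- Nonparametric HMM methods give asymptotic guarantees and need the Markov model to be correct (Abraham et al., 2022).
- Permutation scans need no null, but they test the global hypothesis (Arias-Castro et al., 2018).

We know of no earlier result that gives finite-sample FDR control with optimal power from one observation per site and an unrestricted, unknown null.

### 1.2 Scattered signals and asymmetric rules

Suppose that signals with law $F_1$ occur independently with probability $\varepsilon$. The data are then indistinguishable from pure noise with law $(1-\varepsilon)F_0+\varepsilon F_1$. A valid rule that does not know $F_0$ can make a rejection with probability at most $\alpha$.

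Clustered signals cannot all be absorbed into the null in this way, and a rule that looks at locations can exploit this. The question is how much of a given latent field can be absorbed.

### 1.3 A preview of the methods and contributions

1. Theorem 1 controls the FDR under *one-sided* pairwise exchangeability, which lets test observations calibrate one another. Both FDR theorems for PLIS are special cases (Proposition 1).
2. Theorems 2 and 3 give a procedure that is valid under stochastic ordering and has the best possible discovery rate. The optimal statistic is the LIS times $1+\omega f_1/f_0$, where $\omega$ depends only on the latent field.
3. Theorem 4 evaluates $\omega$ for Ising models and Markov chains. For an HMM with transition odds ratio $\kappa$ and an unbounded likelihood ratio, a positive discovery rate is impossible exactly when $2\sqrt\alpha-\alpha\le\kappa\le1/\sqrt\alpha$.
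4. Theorem 5 shows that optimal calibration can require interactions of high order. Treating the other sites as covariates is not enough.

### 1.4 Organization

Section 2 gives the procedures and their theory. Section 3 relates them to earlier methods. All proofs are in the Supplementary Material.

## 2 Structured Multiple Testing: Calibration from the Test Data

### 2.1 A class of structured models

Let $\mathcal G$ be a set of $m$ sites with fixed, arbitrary states $\theta_i\in\{0,1\}$, and let $\mathcal H_0=\{i:\theta_i=0\}$. The model of Zhao and Sun is

$$X_i\sim K_i\ \text{independently},\qquad K_i=F_0\ \text{ for } i\in\mathcal H_0. \tag{1}$$

We identify laws on $\mathbb R$ with their distribution functions. When nothing is known about $F_0$, some orientation is necessary, since otherwise the labels "null" and "signal" could be exchanged. We use two ways of saying that signals tend to be large.

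- **(SO)** $K_i(x)\le F_0(x)$ for all $i$ and $x$.
- **(LR)** There are densities, with respect to a common measure, such that $f_0(x)k_i(y)\le f_0(y)k_i(x)$ for all $i$ and all $y<x$.

The likelihood ratio order (LR) implies the stochastic order (SO). Neither restricts $F_0$ or the number or positions of the signals.

### 2.2 Problem formulation

A rule outputs a rejection set $\mathcal R\subset\mathcal G$. Put $\mathrm{FDP}=|\mathcal R\cap\mathcal H_0|/(|\mathcal R|\vee1)$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$, with the states held fixed. The level is $\alpha\in(0,1)$.

There may also be $n\ge0$ labeled null observations $Y$. Under (1) they are independent draws from $F_0$, independent of $X$. Write $Z=(X,Y)$, and let $z^{ij}$ be $z$ with coordinates $i$ and $j$ exchanged. The next two conditions do not presuppose (1).

- **(E)** $Z^{ij}\overset d=Z$ for every $i\in\mathcal H_0$ and every labeled index $j$.
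- **(S)** For $i\in\mathcal H_0$ and $j\in\mathcal G\setminus\{i\}$, we have $\mathbb Eh(Z)\le\mathbb Eh(Z^{ij})$ for every Borel $h\ge0$ that vanishes outside $\{z_i>z_j\}$.

Condition (E) holds under the hypotheses of Zhao and Sun's Theorem 1, and under those of their Theorem 2. We call (S) *one-sided pairwise exchangeability*. The site $j$ in (S) need not be null.

### 2.3 Two procedures for FDR control

A *proposal* assigns, measurably, a set $R(z)\subset\mathcal G$ to each data vector $z$, and a nonempty partner set $C_i(z)$ to each $i\in R(z)$. Under (E), any labeled index may be a partner. Under (S), any test site $j$ with $z_j<z_i$ may be a partner of $i$. There is no other restriction, so $R$ may come from any working model fitted to the unmasked data. Define

$$w_{ij}(z)=\frac{\mathbb I\{i\in R(z),\,j\in C_i(z)\}}{|R(z)|\,|C_i(z)|},\qquad Q(z)=\sum_{i,j}w_{ij}(z^{ij}).$$

Here and in Algorithm 1, a ratio with zero numerator is zero. The mirror statistic $Q$ is a weighted count of the rejections that one swap would create.

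> **Algorithm 1 (swap calibration).**
>
> 1. Compute $e_i=m\sum_j w_{ij}(Z)/Q(Z^{ij})$ for $i\in\mathcal G$.
> 2. Find the largest $k\geq 1$ such that at least $k$ of the $e_i$ are at least $m/(\alpha k)$.
> 3. Reject these sites. If there is no such $k$, reject nothing.

The second procedure takes $n=0$ and $\mathcal G=\{1,\dots,N\}^d$. Let $W_\rho=\{-\rho,\dots,\rho\}^d$, let $\mathcal G_\rho=\{i:i+W_\rho\subset\mathcal G\}$, and put

$$\Delta_\rho=|W_\rho|\sqrt{2m\log(2m^2/\alpha)}.$$

A *probe at $x$* consists of rationals $x,\lambda$, a radius $\rho$, and disjoint sets $A,B\subset W_\rho$. Its statistic is the polynomial

$$U(g)=\sum_{i\in\mathcal G_\rho}\ \prod_{j\in A}\big(g-\mathbb I\{X_{i+j}\le x\}\big)\prod_{j\in B}\mathbb I\{X_{i+j}\le\lambda\}.$$

A *template* consists of a rational $\lambda$, a radius $\rho$, and a step function $t$ of the coordinates in $W_\rho\setminus\{0\}$. The function has finitely many cut points and values, all rational. Put $t_i=t(X_{i+j}:j\in W_\rho\setminus\{0\})$ and $R_t=\{i\in\mathcal G_\rho:X_i>t_i\}$.

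Fix enumerations of all probes and all templates, independent of $m$ and of the data.

> **Algorithm 2 (inverse thinning).** Use the first $m$ probes and the first $m$ templates.
>
> 1. Let $\hat F(x)$ be the smallest $g\in[0,1]$ such that $U(g)\ge-\Delta_\rho$ for every listed probe at $x$. The value $g=1$ always qualifies.
> 2. For each listed template compute
> $$\hat V=\frac{\Delta_\rho+\sum_{i\in\mathcal G_\rho}\mathbb I\{X_i\le\lambda\}\{1-\hat F(t_i)\}}{\hat F(\lambda)},$$
> with $\hat V=\infty$ if $\hat F(\lambda)=0$.
> 3. Reject a largest $R_t$ among the templates with $\hat V\le\alpha(1-1/m)|R_t|$. If there is none, reject nothing.

### 2.4 Theory

**Property 1.** *Model (1) with (LR) satisfies (S). More generally, (S) holds if, for each $i\in\mathcal H_0$ and $j\in\mathcal G\setminus\{i\}$, the following is true given all other coordinates: $X_i$ and $X_j$ are independent, and $X_j$ dominates $X_i$ in likelihood ratio order.*

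**Theorem 1.** *For every $n\ge0$ and every proposal whose partners are permitted by (E) or (S), Algorithm 1 has $\mathrm{FDR}\le\alpha$. It returns exactly $R(Z)$ whenever $Q(Z^{ij})\le\alpha$ for all $i\in R(Z)$ and $j\in C_i(Z)$.*

**Theorem 2.** *Under (1) and (SO), Algorithm 2 has $\mathrm{FDR}\le\alpha$ and $\mathbb P(\mathrm{FDP}>\alpha)\le\alpha/m$.*

Power is evaluated under the following model, of which Algorithm 2 is told nothing.

**(P)** The field $\Theta=(\theta_i)_{i\in\mathbb Z^d}$ is stationary and ergodic, with $\pi=\mathbb P(\theta_0=1)\in(0,1)$. Given $\Theta$, the $X_i\sim F_{\theta_i}$ are independent. The law $F_0$ is continuous, and its support has endpoints $x_-<x_+$, possibly infinite. The ratio $\ell=dF_1/dF_0$ exists, is nondecreasing on $(x_-,x_+)$, and tends to $0$ at $x_-$.

Gaussian noise with i.i.d. positive effects is an example. For disjoint finite $A,B\subset\mathbb Z^d$, put

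$$M_{A,B}(\varepsilon)=\mathbb E\prod_{j\in A}(\theta_j-\varepsilon)\prod_{j\in B}(1-\theta_j).$$

**Property 2.** *For $\varepsilon\in[0,1)$, the following are equivalent.*

(a) *All $M_{A,B}(\varepsilon)$ are nonnegative.*

(b) *$\Theta\overset d=\Theta'\vee\xi$ for some binary field $\Theta'$ and an independent i.i.d. Bernoulli$(\varepsilon)$ field $\xi$.*

*There is a largest such $\varepsilon$, denoted $\varepsilon_*$, and $\varepsilon_*\le\pi$.*

In (b), the null set of $\Theta$ is an independent thinning of the null set of $\Theta'$. Let $\mathrm{LIS}_i$ be the probability that $\theta_i=0$ given the whole field $X$. Define

$$\omega=\frac{\varepsilon_*}{1-\varepsilon_*},\qquad F_*=(1-\varepsilon_*)F_0+\varepsilon_*F_1,\qquad T_i=\mathrm{LIS}_i\,\{1+\omega\ell(X_i)\}.$$

With $q$ the quantile function of $T_0$, set

$$\beta(r)=\frac1r\int_0^rq(u)\,du,\qquad D(\alpha)=\sup\{r\in(0,1]:\beta(r)<\alpha\},$$

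where $\sup\emptyset=0$.

**Theorem 3.** *Assume (P), and let $N\to\infty$.*

(a) *Take any sequence of possibly randomized rules that use no labeled data and have $\mathrm{FDR}\le\alpha$ in every model (1) satisfying (LR). For every $r\in(0,1]$ with $\beta(r)>0$,*

$$\limsup\ \mathbb P(|\mathcal R|\ge rm)\le\alpha/\beta(r).$$

(b) *Algorithm 2 satisfies $\liminf|\mathcal R|/m\ge D(\alpha)$ almost surely.*

The function $\beta$ is continuous and nondecreasing. It equals $\alpha$ on an interval only if $T_0$ has an atom at $\alpha$. Outside that case, $\beta(r)>\alpha$ for all $r>D(\alpha)$. Thus **$D(\alpha)$ is the supremum of the fractions of sites that a valid rule can reject with probability tending to one.** By Theorem 2, at least a fraction $1-\alpha$ of the rejections of Algorithm 2 are true with probability tending to one.

**Remark 1.** The constant in (a) is sharp when $r<1$ and $\alpha\le\beta(r)<1$. Run Algorithm 2 at a level $\alpha'$ slightly above $\beta(r)$ with probability $\alpha/\alpha'$, and otherwise reject nothing.

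**Remark 2.** Suppose that $\ell$ tends to $\ell_0\in(0,1)$ at $x_-$. Write $F_1=\ell_0F_0+(1-\ell_0)\tilde F_1$, and relabel each signal as null independently with probability $\ell_0$. The new model satisfies (P) and gives $X$ the same law, so Theorem 3 covers this case too.

### 2.5 Examples

**Example 1. A short run.** On $\{1,\dots,m\}$ with $m\ge4$, let $R(z)$ be the longest interval, of length between $2$ and $m/2$, whose values all exceed all values outside it. Let $R(z)=\emptyset$ if there is none. Take the complement as the partner set. Then $Q\le 8\log(m/2)/m$ everywhere (Section A.1). For $m=2000$ and $\alpha=0.05$, Algorithm 1 therefore always returns $R(Z)$. It can report two adjacent sites with no null information, whereas a nonempty PLIS output at this level has at least 20 sites.

**Example 2. Signals that are never isolated.** Suppose that, for some finite $B\not\ni0$, the event $\{\theta_j=0\text{ for all }j\in B\}$ has positive probability and forces $\theta_0=0$. Then $M_{\{0\},B}(\varepsilon)<0$ for $\varepsilon>0$. Hence $\omega=0$ and $T_i=\mathrm{LIS}_i$. Algorithm 2 matches the LIS oracle, which knows $F_0$, $F_1$ and the law of $\Theta$.

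**Example 3. Ising models and HMMs.** Put $\sigma_i=2\theta_i-1$. A *ferromagnetic Ising field* has, for every finite $A$, the conditional law

$$\mathbb P(\sigma_A\mid\sigma_{A^c})\propto\exp\Big(\sum_{\{i,j\}\cap A\ne\emptyset}J_{i-j}\sigma_i\sigma_j+h\sum_{i\in A}\sigma_i\Big).$$

Here $J_k=J_{-k}\ge0$ has finite range and $J_0=0$. Write $J=\sum_kJ_k$. For a stationary two-state Markov chain with transition probabilities $p_{ab}>0$, write $\kappa=p_{00}p_{11}/(p_{01}p_{10})$.

**Theorem 4.** *Assume (P).*

(a) *For a ferromagnetic Ising field, $\omega=e^{2h-2J}$.*

(b) *For a Markov chain,*

$$\omega=\frac{p_{01}p_{10}}{p_{00}^2}\times\begin{cases}1,&\kappa\ge1,\\ (1-\sqrt{1-\kappa})^2,&\kappa<1.\end{cases}$$

(c) *Suppose that $\ell\to\infty$ at $x_+$. For the Ising field, $D(\alpha)>0$ if and only if $4J>\log(1/\alpha)$. For the chain, $D(\alpha)>0$ if and only if $\kappa\notin[2\sqrt\alpha-\alpha,\ 1/\sqrt\alpha]$. In the remaining cases $\beta(r)>\alpha$ for all $r>0$.*

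These thresholds do not involve the signal strength or the external field $h$. For $\alpha=0.05$ and $p_{00}=0.95$, as in the simulations of Zhao and Sun, the discovery rate is positive whenever $p_{11}\ge0.2$.

## 3 Connections to Existing Works and Extensions

### 3.1 Connection to PLIS

PLIS pairs each $X_i$ with a null observation $Y_i$ and computes scores $s_i^X,s_i^Y$ from a symmetric baseline. Exchanging $X_i$ and $Y_i$ exchanges these two scores and changes no other score. Put

$$N^+(t)=\#\{i:s_i^X<s_i^Y,\ s_i^X\le t\},\qquad N^-(t)=\#\{i:s_i^Y<s_i^X,\ s_i^Y\le t\}.$$

Let $\tau$ be the largest of the $2m$ scores satisfying $\{1+N^-(\tau)\}/\{N^+(\tau)\vee1\}\le\alpha$. PLIS rejects the sites counted by $N^+(\tau)$, and rejects nothing if no score qualifies.

**Proposition 1.** *Let $R$ be the PLIS rejection set, and let the only partner of $i$ be the index of $Y_i$. Then $Q\le\alpha$ everywhere, so Algorithm 1 coincides with PLIS.*

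Theorem 1 therefore contains the FDR statements of Theorems 1 and 2 of Zhao and Sun, with no ordering assumption.

### 3.2 Comparison with pairwise calibration

For ferromagnetic models, swaps already suffice for optimal power.

**Proposition 2.** *Assume (P), with $\Theta$ a ferromagnetic Ising field or a Markov chain with $\kappa\ge1$. For each $r\in(0,D(\alpha))$, there is a proposal built from one fixed template for which Algorithm 1, with $n=0$, almost surely rejects at least $rm$ sites for all large $m$.*

In general they do not suffice. Fix $\pi\in(0,1/2]$, $c\in(0,1)$ and $L\ge2$. Put $\phi(1)=1$ and $\phi(0)=-\pi/(1-\pi)$. Cut $\mathbb Z$ into blocks of length $L$ with a uniform random offset. Draw the states in different blocks independently, with density

$$1-c^2\prod_{j\in\text{block}}\phi(\theta_j) \tag{2}$$

relative to i.i.d. Bernoulli$(\pi)$ variables. This field is stationary and ergodic. For small $c$, even knowing all other states says almost nothing about $\theta_0$.

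**Theorem 5.** *Assume (P) with the field (2).*

(a) *If $x<x_+$ satisfies $\mathbb P(\theta_0=0\mid X_0>x)<\alpha$, then $D(\alpha)\ge\mathbb P(X_0>x)$ for all large $L$.*

(b) *Take any rule that uses no labeled data and has $\mathrm{FDR}\le\alpha$ whenever (S) holds. For all $m$ and $L$,*

$$\mathbb P(\mathcal R\ne\emptyset)\le\alpha\,\frac{(1+c)(1+c^2)}{(1-c)^2}.$$

The probabilities in (a) depend on neither $c$ nor $L$. For small $c$ and large $L$, Algorithm 2 thus achieves nearly the rate of the two-group oracle that knows $F_0$ and $F_1$. Every rule justified by (S) alone rejects nothing with probability at least about $1-\alpha$.

### 3.3 Sources of ideas and limitations

The last two steps of Algorithm 1 are e-BH (Wang and Ramdas, 2022). Ren and Barber (2024) expressed the mirror filter of Barber and Candès (2015) through e-values. Recomputing a rule on modified data is related to conditional calibration (Fithian and Lei, 2022). Proposition 1 uses the leave-one-out argument of Barber, Candès and Samworth (2020).

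The cutoff $\lambda$ follows Storey (2002). Confidence regions for an unknown null, and lower bounds from indistinguishable mixtures, appear in Roquain and Verzelen (2022). Inverse thinning is classical for point processes (Yannaros, 1988). For chains with $\kappa\ge1$, the decomposition behind Theorem 4(b) also follows from Forsström, Gantert and Steif (2024, Theorem 3.1). For $\kappa<1$, our recursion is that of a repulsive lattice gas at negative fugacity (Scott and Sokal, 2005).

Theorems 1 and 2 allow a different alternative at every site, but the power results assume a common $F_1$. Those results count discoveries and give no rate of convergence. Algorithm 2 may need a very large $m$ to approach its limit, and Algorithm 1 can be expensive for a general proposal.

## References

- Abraham, K., Castillo, I. and Gassiat, E. (2022). Multiple testing in nonparametric hidden Markov models: an empirical Bayes approach. *JMLR* 23.
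- Arias-Castro, E., Castro, R., Tánczos, E. and Wang, M. (2018). Distribution-free detection of structured anomalies: permutation and rank-based scans. *JASA* 113.
- Barber, R. and Candès, E. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.
- Barber, R., Candès, E. and Samworth, R. (2020). Robust inference with knockoffs. *Ann. Statist.* 48.
- Bashari, M., Sesia, M. and Romano, Y. (2025). Robust conformal outlier detection under contaminated reference data. arXiv:2502.04807.
- Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.
- Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *JASA* 99.
- Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50.
- Forsström, M., Gantert, N. and Steif, J. (2024). Poisson representable processes. arXiv:2401.13412.
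- Lee, T. D. and Yang, C. N. (1952). Statistical theory of equations of state and phase transitions II. *Phys. Rev.* 87.
- Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. *Ann. Statist.* 52.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- Ren, Z. and Barber, R. (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. *JRSS B* 86.
- Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *Ann. Statist.* 50.
- Scott, A. and Sokal, A. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118.
- Storey, J. (2002). A direct approach to false discovery rates. *JRSS B* 64.
- Sun, R., Sun, W. and Zhao, Z. (2026). Structure-adaptive conformal inference for large-scale out-of-distribution testing. arXiv:2605.26429.
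- Sun, W. and Cai, T. (2009). Large-scale multiple testing under dependence. *JRSS B* 71.
- Tian, Y., Zhao, Z. and Sun, W. (2025). Conformalized multiple testing under unknown null distribution with symmetric errors. arXiv:2509.04231.
- Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *JRSS B* 84.
- Xiang, D., Fithian, W., Ignatiadis, N., Soloff, J. and Weinstein, A. (2026). Estimating the local false discovery rate under an unknown symmetric null. arXiv:2606.11548.
- Yannaros, N. (1988). The inverses of thinned renewal processes. *J. Appl. Probab.* 25.
- Zhao, Z. and Sun, W. (2023). False discovery rate control for structured multiple testing: asymmetric rules and conformal Q-values. arXiv:2311.15322.

# Supplementary Material

## A Proofs for Results in Section 2

### A.1 Property 1, Theorem 1 and Example 1

*Property 1.* Condition on the other coordinates, and let $f$ and $k$ be the conditional densities of $X_i$ and $X_j$. At $(z_i,z_j)$, the density of $Z$ is $f(z_i)k(z_j)$ and that of $Z^{ij}$ is $f(z_j)k(z_i)$. The first is at most the second on $\{z_i>z_j\}$. Integrate $h$ against both. ∎

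*Theorem 1.* The function $h(z)=w_{ij}(z)/Q(z^{ij})$ is well defined, because $Q(z^{ij})\ge w_{ij}(z)$. If $j$ is a test site, $h$ vanishes outside $\{z_i>z_j\}$. For $i\in\mathcal H_0$, condition (E) or (S) therefore gives $\mathbb Eh(Z)\le\mathbb Eh(Z^{ij})$. Summing,

$$\sum_{i\in\mathcal H_0}\mathbb Ee_i\le m\,\mathbb E\sum_{i\in\mathcal H_0}\sum_j\frac{w_{ij}(Z^{ij})}{Q(Z)}\le m.$$

Each rejected site has $e_i\ge m/(\alpha|\mathcal R|)$. Hence $\mathrm{FDP}\le(\alpha/m)\sum_{i\in\mathcal H_0}e_i$, and $\mathrm{FDR}\le\alpha$.

Under the stated bound on $Q$, we have $e_i\ge m/(\alpha|R(Z)|)$ on $R(Z)$ and $e_i=0$ elsewhere. The output is then $R(Z)$. ∎

*Example 1.* Fix $z$ and a length $k$. Suppose that $w_{ij}(z^{ij})>0$ and that $I=R(z^{ij})$ has length $k$. The $k$ largest values of $z$ then occupy $S=(I\setminus\{i\})\cup\{j\}$. Since $S$ depends only on $z$ and $k$, the interval $I$ determines $(i,j)$.

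The interval cannot contain both $\min S$ and $\max S$. So it contains $S\setminus\{\min S\}$ or $S\setminus\{\max S\}$, and each case allows at most two intervals. Thus

$$Q(z)\le\sum_{2\le k\le m/2}\frac4{k(m-k)}\le\frac8m\log\frac m2.\qquad∎$$

### A.2 Proof of Theorem 2

McDiarmid's inequality concerns a function of $m$ independent variables that changes by at most $b$ when one variable changes. It bounds the probability of a one-sided deviation of size $s$ from the mean by $\exp\{-2s^2/(mb^2)\}$.

Consider a sum over sites $i\in\mathcal G_\rho$ of terms in $[-1,1]$, each depending only on the observations in $i+W_\rho$. We may take $b=2|W_\rho|$. A one-sided deviation of size $\Delta_\rho$ then has probability at most $\alpha/(2m^2)$.

For a probe, $U(F_0(x))$ is such a sum. By independence and (SO),

$$\mathbb EU(F_0(x))=\sum_{i\in\mathcal G_\rho}\prod_{j\in A}\{F_0(x)-K_{i+j}(x)\}\prod_{j\in B}K_{i+j}(\lambda)\ge0.$$

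For a template, another such sum is

$$U'=\sum_{i\in\mathcal G_\rho\cap\mathcal H_0}\Big[F_0(\lambda)\mathbb I\{X_i>t_i\}-\mathbb I\{X_i\le\lambda\}\{1-F_0(t_i)\}\Big].$$

It has mean zero, because $t_i$ is independent of $X_i$.

With probability at least $1-\alpha/m$, every listed probe has $U(F_0(x))\ge-\Delta_\rho$ and every listed template has $U'\le\Delta_\rho$. On this event $\hat F\le F_0$ at all rationals, and

$$F_0(\lambda)\,|R_t\cap\mathcal H_0|\le\Delta_\rho+\sum_{i\in\mathcal G_\rho}\mathbb I\{X_i\le\lambda\}\{1-\hat F(t_i)\}.$$

So $|R_t\cap\mathcal H_0|\le\hat V$ for all listed templates, and $\mathrm{FDP}\le\alpha(1-1/m)$. Both claims follow. ∎

### A.3 Proof of Property 2

Under (b), $\mathbb E(\theta_j-\varepsilon\mid\Theta')=(1-\varepsilon)\theta_j'$ and $\mathbb E(1-\theta_j\mid\Theta')=(1-\varepsilon)(1-\theta_j')$. Conditional independence gives

$$\mathbb P(\theta'=1\text{ on }A,\ \theta'=0\text{ on }B)=\frac{M_{A,B}(\varepsilon)}{(1-\varepsilon)^{|A|+|B|}}, \tag{A.1}$$

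which implies (a).

Conversely, under (a) the right sides of (A.1) are nonnegative. They are consistent, because $(\theta_j-\varepsilon)+(1-\theta_j)=1-\varepsilon$. By Kolmogorov's theorem they define a field $\Theta'$. Taking $A=\emptyset$ shows that $\Theta'\vee\xi$ and $\Theta$ vanish on each finite set with the same probability. They therefore have the same law.

The set of $\varepsilon\ge0$ for which all $M_{A,B}(\varepsilon)\ge0$ is closed and contains $0$. It lies in $[0,\pi]$, since $M_{\{0\},\emptyset}(\varepsilon)=\pi-\varepsilon$. It thus has a maximum $\varepsilon_*$, and every $\varepsilon>\varepsilon_*$ makes some $M_{A,B}(\varepsilon)$ negative. ∎

### A.4 Proof of Theorem 3

The field $X$ is ergodic, being a factor of the product of $\Theta$ and an i.i.d. field. Averages of a bounded function of its translates over $\mathcal G$ or $\mathcal G_\rho$ therefore converge almost surely to the mean. We also use

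$$F_1(\lambda)/F_0(\lambda)\le\ell(\lambda)\to0\qquad(\lambda\downarrow x_-). \tag{A.2}$$

Realize $\Theta=\Theta'\vee\xi$ with $\varepsilon=\varepsilon_*$. Given $\Theta'$, the observations are independent, with law $F_*$ where $\theta_i'=0$ and law $F_1$ elsewhere. Their densities with respect to $F_0$ are $f_*=1-\varepsilon_*+\varepsilon_*\ell$ and $\ell$. The ratio $\ell/f_*$ is nondecreasing. This is therefore another model (1) satisfying (LR), with null $F_*$.

**Lemma 1.** *We have $T_i=\mathbb P(\theta_i'=0\mid X)$. If $t_0$ is a function of $X_{-0}=(X_j)_{j\ne0}$, then*

$$\mathbb E[T_0\mathbb I\{X_0>t_0\}]=\frac{\mathbb E[(1-\theta_0)\{1-F_*(t_0)\}]}{1-\varepsilon_*}. \tag{A.3}$$

*Proof.* For $h\ge0$, put $\bar h=\int h(x,X_{-0})\,dF_*(x)$. Since $(1+\omega\ell)\,dF_0=dF_*/(1-\varepsilon_*)$,

$$\mathbb E[T_0h(X)]=\frac{\mathbb E[(1-\theta_0)\bar h]}{1-\varepsilon_*}=\mathbb E[(1-\theta_0')\bar h]=\mathbb E[(1-\theta_0')h(X)].$$

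The middle step uses $1-\theta_0=(1-\theta_0')(1-\xi_0)$ and the independence of $\xi_0$ from $(\theta_0',X_{-0})$. The same calculation applies at every site. ∎

*Proof of (a).* Apply the rule's guarantee in the model given $\Theta'$, and average over $\Theta'$. By Lemma 1,

$$\alpha\ge\mathbb E\,\frac{\sum_{i\in\mathcal R}T_i}{|\mathcal R|\vee1}.$$

Let $a=q(r)$. On $\{|\mathcal R|\ge rm\}$, the ratio is at least

$$b_m=a-\frac1{rm}\sum_{i\in\mathcal G}(a-T_i)_+.$$

By the ergodic theorem, $b_m$ converges in $L^1$ to $a-r^{-1}\mathbb E(a-T_0)_+=\beta(r)$. Hence $\alpha\ge\beta(r)\,\mathbb P(|\mathcal R|\ge rm)-o(1)$. ∎

Part (b) needs two further lemmas.

**Lemma 2.** *Almost surely, $\liminf\hat F(x)\ge F_*(x)$ for every rational $x$.*

*Proof.* The coefficients of $U(g)/m$ are ergodic averages. So $U(g)/m$ converges almost surely, uniformly on $[0,1]$, to

$$u(g)=\mathbb E\prod_{j\in A}\{g-F_{\theta_j}(x)\}\prod_{j\in B}F_{\theta_j}(\lambda).$$

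We claim that each $g<F_*(x)$ has a probe at $x$ with $u(g)<0$. Put $a=F_0(x)-F_1(x)\ge0$. If $a=0$, take $A=\{0\}$ and $B=\emptyset$.

If $a>0$, write $g=F_0(x)-\varepsilon a$, so that $\varepsilon>\varepsilon_*$ and $g-F_{\theta_j}(x)=a(\theta_j-\varepsilon)$. Choose $A,B$ with $M_{A,B}(\varepsilon)<0$. By (A.2),

$$\frac{u(g)}{a^{|A|}F_0(\lambda)^{|B|}}\to M_{A,B}(\varepsilon)\qquad(\lambda\downarrow x_-).$$

A suitable rational $\lambda$ proves the claim.

Now fix $0\le g_0<F_*(x)$. By compactness, there are finitely many probes and an $\eta>0$ such that each $g\in[0,g_0]$ has $u(g)\le-\eta$ for one of them. These probes are eventually listed, and their $\Delta_\rho$ are $o(m)$. Hence $\hat F(x)>g_0$ eventually. ∎

**Lemma 3.** *If $0<r<D(\alpha)$, some template function $t$ satisfies $\mathbb P(X_0>t_0)>r$ and $\mathbb E(T_0\mid X_0>t_0)<\alpha$.*

*Proof.* Let $v=\mathbb P(\theta_0'=0\mid X_{-0})$. Lemma 1 and Bayes' formula give

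$$T_0=\frac{v}{v+(1-v)\,\ell(X_0)/f_*(X_0)},$$

read as $0$ when $v=0$. This is nonincreasing in $X_0$ for fixed $X_{-0}$.

Choose $r'>r$ with $\beta(r')<\alpha$, and put $a=q(r')$. For $y\in[-\infty,\infty]$ let

$$E_y=\{T_0<a\}\cup\{T_0=a,\ X_0>y\}.$$

Since $X_0$ has no atoms, some $y$ gives $\mathbb P(E_y)=r'$. For this $y$, $\mathbb E(T_0\mid E_y)=\beta(r')$.

For fixed $X_{-0}$, the event $E_y$ is an upper set in $X_0$, and the conditional law of $X_0$ has no atoms. Hence $E_y=\{X_0>t^*\}$ up to a null set, for a measurable $t^*=t^*(X_{-0})\in[-\infty,\infty]$ with $\mathbb P(X_0=t^*)=0$.

Finite-dimensional boxes with rational endpoints generate the $\sigma$-field of $X_{-0}$. Template functions therefore approximate $t^*$ in probability in $[-\infty,\infty]$. The probability of the symmetric difference of $\{X_0>t_0\}$ and $E_y$ then tends to zero, and both strict inequalities are preserved. ∎

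*Proof of (b).* Fix $0<r<D(\alpha)$, and take $t$ from Lemma 3. It has finitely many values. For rational $\lambda>x_-$, Lemma 2 and the ergodic theorem give

$$\limsup\frac{\hat V}m\le\frac{\mathbb E[F_{\theta_0}(\lambda)\{1-F_*(t_0)\}]}{F_*(\lambda)}\quad\text{almost surely}.$$

By (A.2) and (A.3), the right side tends to $\mathbb E[T_0\mathbb I\{X_0>t_0\}]$ as $\lambda\downarrow x_-$. Fix a rational $\lambda$ for which it is below $\alpha\,\mathbb P(X_0>t_0)$.

We have $|R_t|/m\to\mathbb P(X_0>t_0)>r$. This template is therefore eventually listed and accepted in Step 3, and then $|\mathcal R|\ge|R_t|\ge rm$. Let $r\uparrow D(\alpha)$ along a sequence. ∎

### A.5 Proof of Theorem 4

For $w\ge0$, put $\varepsilon=w/(1+w)$, $\psi(0)=-w$ and $\psi(1)=1$. Then

$$M_{A,B}(\varepsilon)=(1-\varepsilon)^{|A|}\,\mathbb E\Big[\prod_{j\in B}(1-\theta_j)\ \mathbb E\Big(\prod_{j\in A}\psi(\theta_j)\,\Big|\,\theta_{A^c}\Big)\Big]. \tag{A.4}$$

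*(a)* When all interacting neighbors are null, the odds of $\theta_0=1$ are $e^{2h-2J}$. Taking $A=\{0\}$ and $B$ equal to these neighbors gives $\omega\le e^{2h-2J}$.

For the converse we use the theorem of Lee and Yang (1952). For nonnegative couplings on a finite set $A$, it states that

$$P(\zeta)=\sum_{\sigma\in\{\pm1\}^A}\exp\Big(\sum_{\{i,j\}\subset A}J_{i-j}\sigma_i\sigma_j\Big)\prod_{i:\sigma_i=-1}\zeta_i$$

does not vanish when all $|\zeta_i|<1$.

The inner expectation in (A.4) is a positive multiple of $P(\zeta)$, where

$$\zeta_i=-w\exp\Big(-2h-2\sum_{j\notin A}J_{i-j}\sigma_j\Big).$$

For $0\le w<e^{2h-2J}$, all $|\zeta_i|<1$. On this range $P(\zeta)$ is real, nonzero and continuous in $w$, and it is positive at $w=0$. It is thus positive throughout. Hence all $M_{A,B}(\varepsilon)\ge0$, and $\omega\ge e^{2h-2J}$.

*(b)* The odds of $\theta_0=1$ given the other states are

$$\frac{p_{01}p_{10}}{p_{00}^2}\,\kappa^{\theta_{-1}+\theta_1}. \tag{A.5}$$

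If $\kappa\ge1$, the chain is a ferromagnetic Ising field with $J_{\pm1}=\frac14\log\kappa$, and (a) applies.

Let $\kappa<1$. For $b\in\{0,1\}$ define

$$g_k(a)=\mathbb E\Big[\prod_{j=1}^k\psi(\theta_j)\,\mathbb I\{\theta_{k+1}=b\}\,\Big|\,\theta_0=a\Big].$$

Then $g_0(a)=p_{ab}$ and $g_{k+1}(a)=-wp_{a0}g_k(0)+p_{a1}g_k(1)$. Put $y=wp_{01}p_{10}/p_{11}^2$. While both entries of $g_k$ are positive, put $u_k=wp_{10}g_k(0)/\{p_{11}g_k(1)\}$. Then $u_0\in\{y,\kappa y\}$, and

$$g_{k+1}(0)=p_{01}g_k(1)(1-\kappa u_k),\qquad g_{k+1}(1)=p_{11}g_k(1)(1-u_k).$$

If $u_k<1$, both entries of $g_{k+1}$ are positive, and $u_{k+1}=y(1-\kappa u_k)/(1-u_k)$. With $u_*=1/(1+\sqrt{1-\kappa})<1$, we have the identity

$$u_*^2(1-\kappa u)-u(1-u)=(u-u_*)^2. \tag{A.6}$$

Suppose that $y=u_*^2$. The map $u\mapsto y(1-\kappa u)/(1-u)$ is positive and increasing on $[0,1)$, and it fixes $u_*$. So all $u_k$ lie in $[0,u_*]$, and all $g_k$ are positive for both values of $b$. By the Markov property, the inner expectation in (A.4) is a product, over the maximal intervals of $A$, of positive multiples of such terms. Thus all $M_{A,B}(\varepsilon)\ge0$.

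Suppose that $y>u_*^2$, and take $b=0$. By (A.6), $u_{k+1}-u_k\ge y-u_*^2$ while $u_k<1$. There is therefore a first $k$ with $u_k\ge1$. Either $g_{k+1}(0)<0$, or $g_{k+1}(1)\le0\le g_{k+1}(0)$ with the two entries not both zero. In the second case $g_{k+2}(0)<0$. Since $g_l(0)$ has the sign of $M_{\{1,\dots,l\},\{0,l+1\}}(\varepsilon)$, one of these moments is negative.

Hence $\omega=u_*^2p_{11}^2/(p_{01}p_{10})$. This is the stated value, because $\kappa u_*=1-\sqrt{1-\kappa}$.

*(c)* Let $O$ be the odds of $\theta_0=1$ given all other states, and let $\bar O$ be their maximum. Conditioning first on those states and $X$ gives

$$T_0=\mathbb E\Big[\frac{1+\omega\ell(X_0)}{1+O\,\ell(X_0)}\,\Big|\,X\Big].$$

If the states are independent, then $O=\omega$ and $T_0=1>\alpha$. Otherwise $\omega<\bar O$, so $T_0>\omega/\bar O$ almost surely. When $\omega/\bar O\ge\alpha$, it follows that $\beta(r)>\alpha$ for all $r>0$.

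Suppose that $\omega/\bar O<\alpha$. Choose a pattern of the finitely many neighboring states that attains $\bar O$. All finite patterns have positive probability. Let $E$ be the event that $X_0>x$, that $X_j>x$ at the ones of the pattern, and that $X_j\le\lambda$ at its zeros.

Let $x\uparrow x_+$ and $\lambda\downarrow x_-$. By (A.2) and $\{1-F_1(x)\}/\{1-F_0(x)\}\ge\ell(x)\to\infty$, the conditional probability of the pattern given $E$ tends to one. Also $\ell(X_0)\ge\ell(x)$ on $E$, and the ratio in the last display is bounded. Hence $\mathbb E(T_0\mid E)\to\omega/\bar O$. So $\mathbb P(T_0<\alpha)>0$, and $D(\alpha)>0$.

Finally, $\omega/\bar O=e^{-4J}$ for the Ising field. By (A.5), for the chain it equals $\kappa^{-2}$ if $\kappa\ge1$ and $(1-\sqrt{1-\kappa})^2$ if $\kappa<1$. Comparing these values with $\alpha$ gives the thresholds. ∎

## B Proofs for Results in Section 3

### B.1 Proof of Proposition 1

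Fix $z$, and compute $N^\pm$ at $z$. Let $z^{(i)}$ be $z$ with the $i$th pair exchanged, and let $I=\{i:i\in R(z^{(i)})\}$. If $I$ is empty, then $Q(z)=0$.

Each $i\in I$ has $s_i^Y<s_i^X$ at $z$. For $t\ge s_i^Y$, the PLIS ratio at $z^{(i)}$ equals $N^-(t)/\{N^+(t)+1\}$, which does not depend on $i$. The threshold at $z^{(i)}$ is at least $s_i^Y$, and the swap leaves the set of scores unchanged. That threshold is therefore the largest score $\tau'$ with $N^-(\tau')/\{N^+(\tau')+1\}\le\alpha$, and it is the same for all $i\in I$.

It follows that $|I|\le N^-(\tau')$ and $|R(z^{(i)})|=N^+(\tau')+1$. Thus $Q(z)=|I|/\{N^+(\tau')+1\}\le\alpha$. Apply the last assertion of Theorem 1. ∎

### B.2 Proof of Proposition 2

Take $t$ from Lemma 3, and enlarge $\rho$ to cover the interaction range. For rational $\lambda>x_-$, set

$$R(z)=\{i\in\mathcal G_\rho:z_i>t_i(z)\vee\lambda\},\qquad C(z)=\{j\in\mathcal G_\rho:z_k\le\lambda\text{ for all }k\in j+W_\rho\}.$$

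Use $C_i=C$, and replace $R$ by $\emptyset$ if $C$ is empty. These partners are permitted by (S). Take $\lambda$ close enough to $x_-$ that $a=\mathbb P(X_0>t_0\vee\lambda)>r$.

Let $p>0$ be the probability that $X_j\le\lambda$ for all $j\in W_\rho\setminus\{0\}$. Given this event, $X_0$ has law $H=(1-\eta)F_0+\eta F_1$, where $\eta$ is the conditional probability of $\theta_0=1$. By (A.2) and Theorem 4, $\eta\to\varepsilon_*$ as $\lambda\downarrow x_-$.

Changing four coordinates changes any local count by $O(1)$. Almost surely, uniformly over $i,j$ and over all $z$ within one swap of $X$,

$$|R(z^{ij})|=ma+o(m),\qquad |C(z^{ij})|=mpH(\lambda)+o(m).$$

Only $O(m)$ pairs have $j-i\in W_\rho$. For any other pair in $\mathcal G_\rho$, $w_{ij}(z^{ij})>0$ exactly when $z_i\le\lambda$, $z_j>t_i(z)\vee\lambda$, and $z_k\le\lambda$ on $(j+W_\rho)\setminus\{j\}$. Grouping by the finitely many values of $t_i$ and applying the ergodic theorem gives, uniformly over these $z$,

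$$Q(z)\to\frac{\mathbb E[F_{\theta_0}(\lambda)\{1-H(t_0\vee\lambda)\}]}{a\,H(\lambda)}.$$

By (A.2) and (A.3), this limit tends to $\mathbb E(T_0\mid X_0>t_0)<\alpha$ as $\lambda\downarrow x_-$. Fix $\lambda$ for which it is below $\alpha$. By Theorem 1, the output is eventually $R(X)$, which has at least $rm$ sites. ∎

### B.3 Proof of Theorem 5

*(a)* Under Bernoulli$(\pi)$, $\mathbb E\phi(\theta)=0$ and $\mathbb E[(\theta-\varepsilon)\phi(\theta)]=\pi$. The states on any proper subset of a block are therefore i.i.d. The set $A=\{1,\dots,L\}$ is a block with probability $1/L$, so

$$M_{A,\emptyset}(\varepsilon)=(\pi-\varepsilon)^L-c^2\pi^L/L.$$

Hence $\varepsilon_*\le\pi\{1-(c^2/L)^{1/L}\}$, and $\omega\to0$ as $L\to\infty$. With $r=\mathbb P(X_0>x)$,

$$r\beta(r)\le\mathbb E[T_0\mathbb I\{X_0>x\}]\le\mathbb P(\theta_0=0,\ X_0>x)+\omega.$$

Thus $\beta(r)<\alpha$ for large $L$.

*(b)* Generate each block as follows. With probability $1-c$ it is *plain* and has i.i.d. Bernoulli$(\pi)$ states. Otherwise it has density $1-c\prod\phi(\theta_j)$. This mixture equals (2).

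Define $\varepsilon<\pi$ by

$$\frac\varepsilon{1-\varepsilon}=\frac\pi{1-\pi}\cdot\frac{1-c}{1+c}.$$

In plain blocks write $\theta_i=\theta_i'\vee\xi_i$, using independent Bernoulli variables with means $(\pi-\varepsilon)/(1-\varepsilon)$ and $\varepsilon$. Let $\mathcal H$ be the set of sites of $\mathcal G$ that lie in plain blocks and have $\theta_i'=0$.

Condition on the offset, the block types and these $\theta_i'$. The observations on $\mathcal H$ are then i.i.d. with law $(1-\varepsilon)F_0+\varepsilon F_1$, and they are independent of the rest. At every site, the probability of state one given the other states is at least $\varepsilon$. For blocks that are not plain, this holds because their density lies in $[1-c,1+c]$.

The law of any $X_j$ given the other observations is therefore $(1-p)F_0+pF_1$ for some $p\ge\varepsilon$. This dominates $(1-\varepsilon)F_0+\varepsilon F_1$ in likelihood ratio order. By Property 1, (S) holds with null set $\mathcal H$. Averaging the rule's guarantee gives

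$$\mathbb E\,\frac{|\mathcal R\cap\mathcal H|}{|\mathcal R|\vee1}\le\alpha.$$

Given the offset, $\Theta$ and $X$, a block is plain with probability at least $(1-c)/(1+c^2)$. In a plain block, $\theta_i'=0$ has conditional probability $1$ if $\theta_i=0$, and $(1-c)/(1+c)$ if $\theta_i=1$. So for every $i$,

$$\mathbb P(i\in\mathcal H\mid X)\ge\frac{(1-c)^2}{(1+c)(1+c^2)}.$$

The preceding expectation is at least this constant times $\mathbb P(\mathcal R\ne\emptyset)$, which proves the claim. ∎
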